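# Spectral Barriers from Output Symmetry for Neural Multi-Output Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector-valued target can be fitted by one joint network or by one network per coordinate. In the Unconstrained Feature Model (UFM), the joint fit never has the larger training error under matched regularization, and the eigenvalues of the target covariance decide whether whitening helps. We turn to the test error of networks that must actually be trained, and ask: **(1)** how much harder can joint training be than separate training? **(2)** can whitening the targets make a learnable problem intractable?

Both answers depend on eigenvalue multiplicity. Under squared loss, a network whose dense output layer is Gaussian-initialized and trained by gradient descent is equivariant to rotations of the outputs, whatever its feature extractor. We give independent noiseless targets of frequency $\omega$ that separate two-layer ReLU networks learn at cost polynomial in $\omega$. For equivariant learners using noisy gradients, the optimal cost is $\omega^{\Theta(k)}$, where $k\ge2$ is the largest multiplicity in the target covariance. We also give an $n$-output denoising problem on which separate networks trained by SGD explain all but an $O(n^{-1/2})$ fraction of the variance. Assuming continuous LWE is hard, no polynomial-time equivariant learner explains more than a $1/n$ fraction. Whitening sets $k=n$, and in both settings it can turn a problem that a joint network solves in polynomial time into one that no efficient equivariant learner solves. The lower bounds are for randomly rotated inputs, or for any fixed rotation if the first layer is also Gaussian-initialized and trained by gradient descent.

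## 1 Introduction

A network with $n$ real outputs usually consists of a feature extractor and one dense linear layer, the head. The alternative is to train $n$ scalar networks. A wide joint network contains the $n$ scalar networks as a special case, so one might expect that joint training loses little once the width is sufficient.

Andriopoulos et al. [2026] give a precise form of this expectation. They show that the training MSE at a UFM minimizer is $\sum_i\min\{c,\lambda_i\}$, where $\lambda_i$ are the eigenvalues of the target covariance and $c$ measures regularization. They deduce that joint fitting is never worse than coordinate-wise fitting. They also show that, for small $c$, whitening helps exactly when the average eigenvalue is below one. The UFM has no inputs and is solved to global optimality. It therefore leaves open whether these conclusions describe the test error that training can reach.

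We show that they can fail by the largest possible margin. The UFM formula is spectral because its objective is invariant to rotations of the outputs. Ordinary joint training has the same symmetry, so it cannot tell which directions in output space are the given coordinates. Separate training receives this information for free. The covariance reveals the coordinates of uncorrelated outputs when their variances differ. Inside an eigenspace of dimension $k$, finding them can take time exponential in $k$.

We make three contributions.

- **A multiplicity law.** For an explicit family with Gaussian inputs, separate networks have cost $\omega^{O(1)}$, while the optimal cost of output-equivariant learning from noisy gradients is $\omega^{\Theta(k)}$ (Theorem 4.1). For uncorrelated outputs with bounded moments, and scalar learners that tolerate slight label noise, equivariance never forces a larger order of exponent (Theorem 4.2).
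- **A separation that covers plain SGD.** Under a standard lattice assumption, there is a problem on which separate networks explain almost all of the variance and every efficient output-equivariant learner explains almost none (Theorem 4.4).
- **A computational cost of preprocessing.** In both settings, whitening or normalizing the targets can move a problem from the easy side of the separation to the hard side (Theorems 5.1 and 5.2).

The lower bounds allow any feature extractor, but they require a symmetric treatment of the head. They do not cover a head trained with Adam. The positive results use a two-layer ReLU network with all parameters trained, one large gradient step and then many small ones.

## 2 Related work

### 2.1 Multi-output regression

Borchani et al. [2015] survey joint and separate methods, and Schmid et al. [2023] compare them for tree ensembles. Our two questions come from Andriopoulos et al. [2026]. All our examples have diagonal target covariance, at which their formula gives the two designs the same error. Dittrich et al. [2026] prove a description-length advantage for joint approximation. These works do not bound the computation that training needs.

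### 2.2 Relation to multi-task learning

Negative transfer is well documented [Standley et al., 2020]. Wu et al. [2020] trace it to the capacity of the shared module and to misaligned task covariances. Agarwala et al. [2021] give conditions under which one network learns many tasks selected by a code in the input. In our examples the tasks share their inputs and capacity is not a constraint. We know of no earlier superpolynomial advantage of coordinate-wise training that holds against every feature extractor.

### 2.3 Whitening and normalization

Shamir [2018] shows that whitening the inputs enlarges the symmetry group of a learner, and derives cryptographic hardness from this. Wadia et al. [2021] show that input whitening can remove information needed for generalization. We carry the first idea over to targets.

### 2.4 Symmetry, hardness, and feature learning

Lower bounds from input equivariance go back at least to Ng [2004]. The closest work is Abbe and Boix-Adserà [2022], who use input symmetries to prove noisy-gradient and cryptographic lower bounds for scalar outputs. Our comparison with a signal-free training run follows them and Abbe and Sandon [2020]. The near-orthogonality of periodic ridge functions is used by Shamir [2018]. Ren and Lee [2024] observe that an isotropic second-order term conceals the individual directions in a scalar sum of ridge functions. A related effect occurs here at first order.

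Our cryptographic assumption is due to Bruna et al. [2021], and Gupte et al. [2022] connect it to ordinary LWE. Song [2024] uses it to show that score estimation, and hence denoising, can be hard. What we add is that the same denoising problem is easy one coordinate at a time, and that a symmetric head discards exactly this advantage.

The positive results combine one-step feature learning [Ba et al., 2022, Damian et al., 2022] with a lazy second phase [Chizat et al., 2019].

## 3 Setup and a training guarantee

Let $(\mathbf x,\mathbf y)\in\mathbb R^D\times\mathbb R^n$, where $\mathbf y$ is centered and has population covariance $\mathbf\Sigma$. For a predictor $f$, define
$$\mathrm{MSE}_i(f)=\mathbb E(f_i(\mathbf x)-y_i)^2,\qquad \mathrm{MSE}(f)=\sum_{i=1}^n\mathrm{MSE}_i(f),\qquad \mathcal L=\tfrac12\mathrm{MSE}.$$
The zero predictor has MSE equal to $\operatorname{Tr}\mathbf\Sigma$. A learner is randomized and may be told $\mathbf\Sigma$. It accesses the data in one of two ways.

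**Sample model.** The learner receives $M$ independent examples. It is *efficient* if training and evaluation take time polynomial in $n$. As is customary, we ignore the finite precision of real arithmetic.

**Gradient model.** The learner fixes any architecture $f_\Theta$ whose values and parameter derivatives are square integrable. It adaptively chooses $T$ parameter vectors, and at each one receives
$$\nabla\mathcal L(\Theta)+\tau J(\Theta)\,\boldsymbol\xi,\qquad J(\Theta)^2=\mathbb E\|\partial_\Theta f_\Theta(\mathbf x)\|_F^2, \tag{1}$$
with a fresh standard Gaussian vector $\boldsymbol\xi$. It then outputs any predictor. Thus $\tau$ is a relative precision, and we call $T/\tau^2$ the *cost*. Network size and other computation are unrestricted.

**Definition 3.1.** A learner is *output-equivariant* if the following holds for every $\mathbf Q\in O(n)$ and every data set (in the gradient model, every distribution). Replacing $\mathbf y$ by $\mathbf Q\mathbf y$, and $\mathbf\Sigma$ by $\mathbf Q\mathbf\Sigma\mathbf Q^T$, changes the law of its output from that of $f$ to that of $\mathbf Qf$.

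Consider a network $f=\mathbf W\mathbf h_\theta(\mathbf x)+\mathbf b$ with $\mathbf W\in\mathbb R^{n\times d}$. Initialize $\mathbf b=\mathbf 0$, and let $\mathbf W$ be a scalar multiple of $[\mathbf g_1\cdots\mathbf g_d]$ with i.i.d. columns. We use two laws for the columns.

- *Gaussian initialization:* $\mathbf g_j\sim\mathcal N(\mathbf 0,\mathbf I_n)$.
- *Spectral initialization:* choose one of the distinct eigenspaces of $\mathbf\Sigma$ uniformly, and draw a standard Gaussian vector in it.

The two coincide when $\mathbf\Sigma$ is a multiple of the identity.

**Lemma 3.2.** *Use either initialization, with $\theta$ initialized independently of the head and the targets. Train on the squared loss, possibly with penalties on $\theta$, $\mathbf h_\theta$ and $\|\mathbf W\|_F$. Update the head by gradient descent or SGD, with any preset batches, step sizes and momentum. Update $\theta$ by any rule that uses only its own past values and gradients. Then the learner is output-equivariant.*

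**The reference network.** Our training guarantees use $f(\mathbf x)=\mathbf W[\mathbf V\tilde{\mathbf x}]_+$, where $\tilde{\mathbf x}=(\mathbf x,1)$. There are two hyperparameters, an integer $\Lambda$ and a number $\rho\in(0,1]$.

- The width is $d=\Lambda^{10}$. Column $j$ of $\mathbf W$ starts at $\Lambda^{-6}\mathbf g_j$. Row $j$ of $\mathbf V$ starts at $(\Lambda^{-10}\mathbf z_j,\Lambda^{-4}\zeta_j)$, with $\mathbf z_j,\zeta_j$ independent standard Gaussians.
- All parameters take one gradient step of size $\Lambda^2/\rho$ and then $\Lambda^2$ steps of size $\Lambda^{-3}$. Any weight decay $\lambda_{WD}\in[0,\Lambda^{-10}]$ is allowed.
- Gradients come from fresh minibatches of size $\Lambda^{26}$, or from (1) with $\tau=\Lambda^{-17}$.

Time, sample size and cost are polynomial in $\Lambda$, $n$ and $D$. We have not optimized the exponents. Throughout, $C$ denotes a sufficiently large absolute constant.

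**Theorem 3.3.** *Let $K\ge2$, let $\rho,\delta\in[1/K,1]$, and let $\mathbf G=\mathbb E[\mathbf x\mathbf y^T]$. Let the columns $\mathbf g_j$ have any centered law. Consider*
$$f^*(\mathbf x)=\sum_{l=1}^N\mathbf c_l[\mathbf p_l\cdot\mathbf x+q_l]_+,\qquad q_l\in[0,1].$$
*Suppose that $n$, $D$, $N$, $\sum_l\|\mathbf c_l\|$, $\mathbb E\|\mathbf x\|^4$, $\mathbb E\|\mathbf y\|^4$ and $\mathbb E\|\mathbf g_1\|^2$ are at most $K$, and that*
$$\mathbb P\big(\|\mathbf G\mathbf g_1/\rho-\mathbf p_l\|\le\delta\big)\ge1/K\quad\text{for every }l. \tag{2}$$
*If $\Lambda\ge K^C$, then with probability at least $1-1/K$ the trained reference network satisfies*
$$\sqrt{\mathrm{MSE}(f)}\le\sqrt{\mathrm{MSE}(f^*)}+\delta(1+\|\mathbf x\|_{L^2})\sum_l\|\mathbf c_l\|+1/K.$$

Call $F:\mathbb R\to\mathbb R$ *$R$-simple* if it is continuous and piecewise linear, vanishes outside $[-R,R]$, has at most $R$ breakpoints, and has slopes at most $R$ in absolute value.

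**Corollary 3.4.** *Let $\mathbf x=\mathbf U\mathbf t$ with $\mathbf U\in O(n)$, where the pairs $(t_i,y_i)$ are centered and independent across $i$. Let $R\ge\max\{n,3,\mathbb E\|\mathbf x\|^4,\mathbb E\|\mathbf y\|^4\}$, and suppose $\mathbb E[t_iy_i]\ge1/R$ for all $i$. Let $F_1,\dots,F_n$ be $R$-simple, and set $\rho=1/R$. Then, with probability at least $1-1/R$,*
$$\sqrt{\mathrm{MSE}}\le\Big(\sum_i\mathbb E(F_i(t_i)-y_i)^2\Big)^{1/2}+1/R$$
*for each of the following designs:*

*(i) $n$ separate reference networks with Gaussian initialization and $\Lambda\ge R^C$;*

*(ii) one joint reference network with spectral initialization and $\Lambda\ge R^{Ck}$, where $k$ is the largest eigenvalue multiplicity of $\mathbf\Sigma$.*

All proofs are in Appendix A.

## 4 Joint-output versus coordinate-wise neural regression

Our examples contain an input rotation $\mathbf U=[\mathbf u_1\cdots\mathbf u_n]\in O(n)$. Upper bounds hold for every $\mathbf U$. In the lower bounds $\mathbf U$ is Haar distributed, which prevents an architecture from containing the answer.

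This randomization is unnecessary for fully connected networks. Suppose the input enters only through a dense layer with i.i.d. centered Gaussian weights, trained by gradient descent or SGD. Then the law of the error does not depend on $\mathbf U$ [Ng, 2004, Abbe and Boix-Adserà, 2022], so the lower bounds hold even at $\mathbf U=\mathbf I$.

### 4.1 The multiplicity law

Let $\omega\ge\max\{n,C\}$ and $\lambda_1,\dots,\lambda_n\in[1/\omega,1]$. Define
$$\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I_n),\qquad y_i=\sqrt{\lambda_i}\,\phi(\mathbf u_i\cdot\mathbf x),\qquad \phi(t)=a\,(t/\omega+\sin\omega t), \tag{3}$$
where $a>0$ gives $\phi$ unit Gaussian variance. The outputs are noiseless and independent, and $\mathbf\Sigma=\operatorname{diag}(\lambda_i)$.

**Theorem 4.1.** *Consider (3), and let $k$ be the largest eigenvalue multiplicity of $\mathbf\Sigma$.*

*(i) Separate reference networks with $\Lambda=\omega^{O(1)}$ reach $\mathrm{MSE}\le\omega^{-2}$ with probability at least $1-1/\omega$.*

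*(ii) One joint reference network with spectral initialization and $\Lambda=\omega^{O(k)}$ does the same.*

*(iii) Let $k\ge2$, let $B$ index $k$ outputs of equal variance $\lambda$, and put $\chi=(\sqrt k/\omega)^{k-1}$. For every $\varepsilon>0$, every output-equivariant learner in the gradient model satisfies*
$$\mathbb P\Big(\sum_{i\in B}\mathrm{MSE}_i\le(1-4\omega^{-2}-\varepsilon)\,k\lambda\Big)\le\frac{2k\chi}{\varepsilon}+\frac{k\sqrt{T\chi}}{\tau}. \tag{4}$$
*In particular, reaching $\sum_{i\in B}\mathrm{MSE}_i\le k\lambda/2$ with probability at least $1/2$ requires $T/\tau^2\ge\omega^{k/8}$.*

For $k\ge2$, the optimal equivariant cost of reaching MSE $\omega^{-2}$ is therefore $\omega^{\Theta(k)}$. A two-layer network attains this order, and no depth or width improves on it. With $\mathbf\Sigma=\mathbf I$ and $\omega=n$, separate training costs $n^{O(1)}$ and joint training with a Gaussian head costs $n^{\Theta(n)}$.

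The next result shows that other distributions with uncorrelated outputs cannot make the symmetry more expensive, up to the constant in the exponent.

**Theorem 4.2.** *Let $\mathbf\Sigma$ be diagonal with largest multiplicity $k$, and let $K\ge\max\{n,2,\mathbb E\|\mathbf y\|^4\}$ be an integer. Consider a scalar learner with predictions in $[-K,K]$. Suppose that for each $i$, given $K$ samples of $(\mathbf x,y_i+\xi/K)$ with independent $\xi\sim\mathcal N(0,1)$, it reaches $\mathrm{MSE}_i\le\epsilon_i$ with probability at least $1/2$.*

*Then an output-equivariant learner that is told $\mathbf\Sigma$ reaches $\mathrm{MSE}\le\sum_i\epsilon_i+1/K$ with probability at least $1-1/K$. It uses $K^{O(k)}$ samples, calls to the scalar learner and its predictors, and further operations.*

### 4.2 All efficient equivariant learners

Minibatch SGD is not confined to the gradient model, since with a suitable architecture it can emulate general algorithms [Abbe and Sandon, 2020]. To cover it, we use a computational assumption. Let $n=r^2$, and let $\mu_n$ be the law on $\mathbb R$ with density proportional to
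$$e^{-s^2/2}\sum_{j\in\mathbb Z}\exp\!\big(-n^6(s-j/n)^2/2\big).$$
A quantity is *negligible* if it decays faster than every inverse polynomial in $n$.

**Assumption 4.3.** Draw a hidden unit vector uniformly in $\mathbb R^{r+1}$. Consider the distribution that is $\mu_n$ along this vector and independently standard Gaussian on its orthogonal complement. Every polynomial-time algorithm has negligible advantage in distinguishing samples of this distribution from samples of $\mathcal N(\mathbf 0,\mathbf I_{r+1})$.

Up to scaling, this is the homogeneous continuous LWE problem with $\gamma=\sqrt{2\pi}\,n$ and $\beta=\sqrt{2\pi}\,n^{-2}$. Bruna et al. [2021] treat dimension $m$, $\beta\in(0,1)$, $\gamma\ge2\sqrt m$ and polynomially bounded $\gamma/\beta$. They prove that an efficient distinguisher gives an efficient quantum algorithm that approximates worst-case lattice problems within polynomial factors. For non-uniform learners, the assumption should be read non-uniformly.

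Our regression problem is to recover the noise added to a signal that lies near a grid:
$$\mathbf y\sim\mathcal N(\mathbf 0,\mathbf I_n),\qquad \mathbf x=\mathbf U(\mathbf s+\kappa\mathbf y),\qquad\kappa=n^{-2}. \tag{5}$$
The coordinates of $\mathbf s$ are independent of each other and of $\mathbf y$. The first $n-r$ have law $\mu_n$, and the last $r$ are standard Gaussian. Here $\operatorname{Tr}\mathbf\Sigma=n$.

**Theorem 4.4.** *Consider (5) for large $n$.*

*(i) Separate reference networks trained by minibatch SGD reach $\mathrm{MSE}\le\sqrt n+1$ in polynomial time, with probability at least $1-1/n$.*

*(ii) Under Assumption 4.3, every efficient output-equivariant learner has $\mathrm{MSE}\ge n-1$, except with negligible probability. More generally, for any constant $c\ge0$ and weights $w_i\in[n^{-c},1]$, except with negligible probability,*
$$\sum_iw_i\,\mathrm{MSE}_i\ge(1-1/n)\sum_iw_i.$$

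Part (ii) applies to every polynomial-time procedure in Lemma 3.2. This includes multi-epoch SGD without added noise, with a deep feature extractor trained by Adam.

## 5 Target preprocessing in neural multi-output regression

We now transform the targets, train, invert the transformation, and measure MSE in the original units. For diagonal $\mathbf\Sigma$, whitening and normalization with population moments both multiply $\mathbf y$ by $\mathbf\Sigma^{-1/2}$. Both raise the largest multiplicity to $n$.

**Theorem 5.1.** *Consider (3) with $n\ge2$ and distinct $\lambda_i\in[1/2,1]$.*

*(i) On raw targets, one joint reference network with spectral initialization reaches $\mathrm{MSE}\le\omega^{-2}$ at cost $\omega^{O(1)}$, with probability at least $1-1/\omega$.*

*(ii) On whitened or normalized targets, every output-equivariant learner in the gradient model needs cost at least $\omega^{n/8}$ to reach original-scale $\mathrm{MSE}\le\operatorname{Tr}\mathbf\Sigma/4$ with probability at least $1/2$.*

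In the sample model we can also treat ZCA whitening by the mean and covariance of the training set, provided $M>n$.

**Theorem 5.2.** *Keep the inputs of (5), and take the raw targets to be $\mathbf\Sigma^{1/2}\mathbf y$ with $\mathbf\Sigma=\operatorname{diag}(\lambda_i)$. Let $n$ be large.*

*(i) Suppose the $\lambda_i\in[1/2,1]$ are distinct. On raw targets, one joint reference network with spectral initialization reaches $\mathrm{MSE}\le\sqrt n+1$ in polynomial time, with probability at least $1-1/n$.*

*(ii) Suppose $\lambda_1=1$ and $\lambda_i=n^{-80}$ for $i\ge2$. On raw targets, one joint reference network with Gaussian initialization reaches $\mathrm{MSE}\le1/n$ in polynomial time, with probability at least $1-1/n$.*

*(iii) In either case, apply population whitening, population normalization, or sample ZCA whitening. Under Assumption 4.3, every efficient output-equivariant learner then has original-scale $\mathrm{MSE}\ge(1-1/n)\operatorname{Tr}\mathbf\Sigma$, except with negligible probability.*

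The average eigenvalue is below one in all these examples. They therefore lie in the regime where the weakly regularized UFM favors whitening.

## 6 Discussion

Condition (2) shows where the two designs differ. The first gradient step moves an active neuron in the direction $\mathbf G\mathbf g_j$. In the scalar network for output $i$, this is a multiple of $\mathbf u_i$. The weak linear part of the target thus tells the network where to look for the nonlinear part.

In a joint network with equal variances, $\mathbf G\mathbf g_j$ is a random mixture of the $\mathbf u_i$. The linear part is still easy to fit, but it is a multiple of an isometry and favors no basis. The lower bounds show that further training cannot efficiently recover the missing directions.

Parameter sharing is not itself the obstacle. Suppose each head column is initialized as a Gaussian multiple of a uniformly chosen coordinate vector. The proof of Corollary 3.4(ii) then applies with coordinate axes in place of eigenspaces, so with $k=1$. A single joint network therefore solves every example in this paper in polynomial time, whitened or not. Only the initial law of the head has changed.

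There is no conflict with the theorems of Andriopoulos et al. [2026], which describe global minimizers. The two analyses use the spectrum differently. The sizes of the eigenvalues determine how much a regularized optimum shrinks. Their multiplicities determine how much of the output basis an equivariant learner may have to search for.

## 7 Limitations

The lower bounds need exact equivariance. They do not cover Adam on the head, entrywise uniform head initialization, or losses such as the coordinate-wise absolute error. Theorem 4.1 treats exactly repeated eigenvalues, and we do not quantify the transition as small gaps open. Spectral initialization uses the population covariance. Normalization by training-set variances is not covered.

Theorem 4.1(iii) is unconditional but assumes gradient noise. Theorem 4.4(ii) needs no such noise, but it is conditional and gives only a superpolynomial bound. The examples are constructed and have frequencies that grow with $n$. They show what can happen, and do not show that joint training is typically worse. We report no experiments.

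## 8 Conclusion

A symmetric dense head gives up the knowledge of which output directions are the given tasks. For the family (3) in the gradient model, the resulting cost is exponential in the largest multiplicity of the target covariance. Under a lattice assumption, the loss can amount to nearly all of the variance for every efficient equivariant learner. Whitening can create this obstacle, and in our examples a coordinate-aligned head initialization removes it.

## A Proofs

### A.1 Proof of Lemma 3.2

Couple the run on $\mathbf y$, started at $(\theta,\mathbf W,\mathbf 0)$, with the run on $\mathbf Q\mathbf y$, started at $(\theta,\mathbf Q\mathbf W,\mathbf 0)$. This is a valid coupling for both initializations, since $\mathbf Q$ maps the eigenspaces of $\mathbf\Sigma$ to those of $\mathbf Q\mathbf\Sigma\mathbf Q^T$.

The regularized loss on each example is unchanged by $(\mathbf W,\mathbf b,\mathbf y)\mapsto(\mathbf Q\mathbf W,\mathbf Q\mathbf b,\mathbf Q\mathbf y)$. Hence the $\theta$-gradients of the two runs agree, and their head gradients differ by the factor $\mathbf Q$. In the gradient model, $J$ is unchanged and the isotropic noise can be coupled in the same way. Head updates are linear in past values and gradients. By induction, the second run is at $(\theta_t,\mathbf Q\mathbf W_t,\mathbf Q\mathbf b_t)$ at every step $t$. □

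### A.2 Proof of Theorem 3.3

Write $A\lesssim A'$ for $A\le K^{O(1)}A'$, where the exponent is absolute and does not depend on $C$. Matrix norms are Frobenius norms.

**Step 1: Random events.** Define
$$\varepsilon_j=\mathbb P_{\mathbf x}\big(|\zeta_j|\le\Lambda^{-6}|\mathbf z_j\cdot\mathbf x|\big),\qquad I_l=\{j:\|\mathbf G\mathbf g_j/\rho-\mathbf p_l\|\le\delta,\ q_l<\zeta_j\le q_l+\delta\}.$$
The variable $\varepsilon_j$ is independent of $\mathbf g_j$, and $\mathbb E\varepsilon_j\lesssim\Lambda^{-6}$. The Gaussian density exceeds $1/20$ on $[-2,2]$, so $\mathbb P(j\in I_l)\ge\delta/(20K)$. By the Markov and Chebyshev inequalities, with probability at least $1-1/(2K)$,
$$\sum_j(\|\mathbf g_j\|^2+\|\mathbf z_j\|^2+\zeta_j^2)\lesssim d,\qquad\Big\|\sum_j\mathbf g_j[\zeta_j]_+\Big\|^2\lesssim d,$$
$$\sum_j\|\mathbf g_j\|^2\varepsilon_j\lesssim d\Lambda^{-6},\qquad\max_l\frac d{|I_l|}\lesssim1.$$
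The second bound uses that $\mathbf g_j$ is centered.

Consider a step taken while $\|\mathbf W\|\le1$ and $\|\mathbf V\|\lesssim\Lambda$. The gradient on one example has norm at most $\|f(\mathbf x)-\mathbf y\|(\|\mathbf W\|+\|\mathbf V\|)\|\tilde{\mathbf x}\|$, so its second moment is $\lesssim\Lambda^4$. Also $J\lesssim\Lambda$, and there are $\lesssim\Lambda^{10}$ parameters. In either model, the gradient error therefore has conditional second moment $\lesssim\Lambda^{-22}$. It exceeds $\Lambda^{-9}$ with probability $\lesssim\Lambda^{-4}$. The weight-decay term is $\lesssim\Lambda^{-9}$.

A union bound over $\Lambda^2+1$ steps shows that, with probability at least $1-1/(2K)$, every such step uses $\nabla\mathcal L$ up to an error $\lesssim\Lambda^{-9}$. We work on these two events. The norm conditions hold initially and are verified in Step 4 for later steps.

**Step 2: The large step.** Initially $\|\mathbf W_0\|\lesssim\Lambda^{-1}$. The features are $\mathbf h_0(\mathbf x)=\Lambda^{-4}[\boldsymbol\zeta]_++\boldsymbol\Delta(\mathbf x)$, with $\|\boldsymbol\Delta\|_{L^2}\lesssim\Lambda^{-5}$ and $\|\mathbf h_0\|_{L^2}\lesssim\Lambda$. Thus
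$$f_0=\Lambda^{-10}\sum_j\mathbf g_j[\zeta_j]_++\mathbf W_0\boldsymbol\Delta,\qquad\|f_0\|_{L^2}\lesssim\Lambda^{-5}.$$
Since $\mathbf y$ is centered, $\nabla_{\mathbf W}\mathcal L=\mathbb E[f_0\mathbf h_0^T]-\mathbb E[\mathbf y\boldsymbol\Delta^T]$, which has norm $\lesssim\Lambda^{-4}$. Hence $\|\mathbf W_1\|\lesssim\Lambda^{-1}$.

The exact gradient update of row $j$ of $\mathbf V$ is
$$\Lambda^{-4}\rho^{-1}\,\mathbb E\big[\mathbf g_j\cdot(\mathbf y-f_0)\,\mathbf 1\{\zeta_j+\Lambda^{-6}\mathbf z_j\cdot\mathbf x>0\}\,\tilde{\mathbf x}\big].$$
By Cauchy–Schwarz, it differs from $\Lambda^{-4}(\mathbf 1\{\zeta_j>0\}\mathbf G\mathbf g_j/\rho,\,0)$ by $\lesssim\Lambda^{-4}\|\mathbf g_j\|(\Lambda^{-5}+\sqrt{\varepsilon_j})$. These differences have total Frobenius norm $\lesssim\Lambda^{-2}$.

Let $\bar{\mathbf V}$ have rows $d^{-1/2}(\mathbf 1\{\zeta_j>0\}\mathbf G\mathbf g_j/\rho,\,\zeta_j)$. The initial input weights contribute $\lesssim\Lambda^{-5}$ to $\mathbf V_1$, and the gradient error contributes $\lesssim\Lambda^{-7}$. Therefore
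$$\|\bar{\mathbf V}\|\lesssim1,\qquad\|\mathbf V_1/\Lambda-\bar{\mathbf V}\|\lesssim\Lambda^{-3}. \tag{6}$$

**Step 3: An ideal second phase.** Let $\ell(\mathbf A)=\mathcal L(\mathbf A,\bar{\mathbf V})$. This is a convex quadratic whose Hessian has operator norm $\lesssim1$. Put
$$\mathbf A^*=\sum_l\frac{\sqrt d}{|I_l|}\,\mathbf c_l\mathbf 1_{I_l}^T.$$
Then $\|\mathbf A^*\|\lesssim1$ and $\ell(\mathbf A^*)\lesssim1$. By the definition of $I_l$,
$$\|\mathbf A^*[\bar{\mathbf V}\tilde{\mathbf x}]_+-f^*\|_{L^2}\le\delta(1+\|\mathbf x\|_{L^2})\sum_l\|\mathbf c_l\|. \tag{7}$$

Define $\mathbf A_1=\Lambda\mathbf W_1$ and $\mathbf A_{t+1}=\mathbf A_t-\Lambda^{-1}\nabla\ell(\mathbf A_t)$. For large $C$, the step size is below the inverse Hessian norm. The update is then nonexpansive, does not increase $\ell$, and satisfies
$$\|\mathbf A_{t+1}-\mathbf A^*\|^2\le\|\mathbf A_t-\mathbf A^*\|^2-2\Lambda^{-1}\big(\ell(\mathbf A_{t+1})-\ell(\mathbf A^*)\big).$$
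Let $t_*=\Lambda^2+1$. Summing, and using $\ell\ge0$ and $\|\mathbf A_1\|\lesssim1$, gives
$$\max_{t\le t_*}\|\mathbf A_t\|\lesssim\Lambda^{1/2},\qquad\ell(\mathbf A_{t_*})-\ell(\mathbf A^*)\lesssim\Lambda^{-1}. \tag{8}$$

**Step 4: The actual second phase.** Put $\tilde{\mathbf W}=\Lambda\mathbf W$ and $\tilde{\mathbf V}=\mathbf V/\Lambda$. By homogeneity these define the same predictor. They follow gradient descent with step sizes $\Lambda^{-1}$ and $\Lambda^{-5}$ respectively, up to errors $\lesssim\Lambda^{-11}$ per step.

Suppose $\|\tilde{\mathbf W}_s-\mathbf A_s\|\le1$ and $\|\tilde{\mathbf V}_s-\bar{\mathbf V}\|\le1$ for all $1\le s\le t$. This holds for $t=1$. Then $\|\tilde{\mathbf W}_s\|\lesssim\Lambda^{1/2}$, so the norm conditions of Step 1 hold. Moreover,
$$\|\nabla_{\tilde{\mathbf V}}\mathcal L\|\le\|\tilde{\mathbf W}_s\|\,\|f_s-\mathbf y\|_{L^2}\|\tilde{\mathbf x}\|_{L^2}\lesssim\Lambda.$$
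With (6), this gives $\|\tilde{\mathbf V}_s-\bar{\mathbf V}\|\lesssim\Lambda^{-3}+\Lambda^2\Lambda^{-5}\Lambda\lesssim\Lambda^{-2}$ for $s\le t+1$. Since ReLU is 1-Lipschitz, for $s\le t$,
$$\|\nabla_{\tilde{\mathbf W}}\mathcal L(\tilde{\mathbf W}_s,\tilde{\mathbf V}_s)-\nabla\ell(\tilde{\mathbf W}_s)\|\lesssim\Lambda^{-3/2}.$$
Nonexpansiveness now gives $\|\tilde{\mathbf W}_{t+1}-\mathbf A_{t+1}\|\lesssim\Lambda^2\Lambda^{-1}\Lambda^{-3/2}=\Lambda^{-1/2}$. The hidden factors do not depend on $t$, so the induction closes for large $C$.

The final predictor is thus within $\lesssim\Lambda^{-1/2}$ of $\mathbf A_{t_*}[\bar{\mathbf V}\tilde{\mathbf x}]_+$ in $L^2$. Combining this with (7) and (8) proves the theorem. □

### A.3 Proof of Corollary 3.4

An $R$-simple function is a linear combination of at most $R$ functions $[t-v]_+$ with $|v|\le R$. The coefficients are at most $2R$ in absolute value. We have
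$$[t-v]_+=\begin{cases}R\,[t/R+|v|/R]_+,&v\le0,\\ R\,[-t/R+v/R]_++[t]_+-[-t]_+-v\,[1]_+,&v>0.\end{cases}$$
Thus each $F_i$ is a sum of at most $4R$ terms $c\,[pt+q]_+$, with $|p|\le1$, $q\in[0,1]$ and $\sum|c|\le8R^3$. Take $f^*=(F_i(\mathbf u_i\cdot\mathbf x))_i$ and $\delta=R^{-10}$.

Let $\rho_i=\mathbb E[t_iy_i]\in[1/R,\sqrt R]$. Independence gives $\mathbf G=\mathbf U\operatorname{diag}(\rho_i)$. Consequently,
$$\|\mathbf g-(p\rho/\rho_i)\mathbf e_i\|\le R^{-12}\quad\Longrightarrow\quad\|\mathbf G\mathbf g/\rho-p\,\mathbf u_i\|\le\delta.$$
The center of the ball on the left has norm at most one. Since $\mathbf\Sigma$ is diagonal, it lies in an eigenspace of dimension at most $k$. Inscribing a cube shows that spectral initialization hits the ball with probability at least
$$n^{-1}\big(R^{-12}/(10\sqrt k)\big)^k\ge R^{-O(k)}.$$
Theorem 3.3 therefore applies with $K=R^{O(k)}$, which we take to be at least $R^3$. Its two error terms sum to at most $8R^{-6}(1+R^{1/4})+R^{-3}\le1/R$. This proves (ii).

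For the scalar problem $y_i$ we have $\mathbf G=\rho_i\mathbf u_i$, and the same argument applies with $k=1$. Each network has error terms at most $8R^{-7}(1+R^{1/4})+R^{-3}$ and fails with probability at most $R^{-3}$. A union bound and the triangle inequality in $\mathbb R^n$ prove (i). □

### A.4 Proof of Theorem 4.1

Gaussian integration gives $a^{-2}=\omega^{-2}+2e^{-\omega^2/2}+(1-e^{-2\omega^2})/2$. Hence, for $t\sim\mathcal N(0,1)$,
$$1\le a^2\le2,\qquad\mathbb E[t\phi(t)]\ge1/\omega,\qquad a^2\,\mathbb E\sin^2(\omega t)\ge1-4\omega^{-2}. \tag{9}$$

**Parts (i) and (ii).** Interpolate $\phi$ linearly on $[-\omega,\omega]$ with $\lceil2\omega^4\rceil$ equal intervals. Let the interpolant go linearly to zero on the two adjacent unit intervals. Since $|\phi''|\le\sqrt2\,\omega^2$ and the Gaussian tail is exponentially small, the resulting function $F$ has $L^2$ error at most $2\omega^{-4}$.

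Apply Corollary 3.4 with $R=\omega^5$ and $F_i=\sqrt{\lambda_i}F$. It gives $\sqrt{\mathrm{MSE}}\le2\sqrt n\,\omega^{-4}+\omega^{-5}\le\omega^{-1}$.

**Part (iii), Step 1: Hiding the basis.** Write $\mathbf y^{\mathbf U}$ for the target (3). Let $\mathbf Q$ be a Haar orthogonal transformation of the coordinates in $B$, fixing the others and independent of $\mathbf U$. Put $\mathbf z=\mathbf U^T\mathbf x$ and $\mathbf q_i=\mathbf Q\mathbf e_i$.

The matrix $\sum_{i\in B}\mathbf q_i\mathbf q_i^T$ does not depend on $\mathbf Q$. Therefore
$$\mathbf Q\,\mathbf y^{\mathbf U\mathbf Q}=\mathbf y^\circ+a\sqrt\lambda\,\boldsymbol\psi_{\mathbf Q},\qquad\boldsymbol\psi_{\mathbf Q}=\sum_{i\in B}\mathbf q_i\sin(\omega\,\mathbf q_i\cdot\mathbf z), \tag{10}$$
where $\mathbf y^\circ$ does not depend on $\mathbf Q$. Explicitly, $\mathbf y^\circ_B=a\sqrt\lambda\,\mathbf z_B/\omega$, and $\mathbf y^\circ$ agrees with $\mathbf y^{\mathbf U}$ outside $B$.

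The matrix $\mathbf U\mathbf Q$ is Haar distributed. Also, $\mathbf Q$ commutes with $\mathbf\Sigma$ and preserves the error summed over $B$. By equivariance, it suffices to prove (4) for the target (10), with $\mathbf U$ fixed and $\mathbf Q$ random.

**Step 2: A correlation bound.** We claim that every square-integrable $\mathbb R^n$-valued function $\mathbf h$ satisfies
$$\mathbb E_{\mathbf Q}\langle\mathbf h,\boldsymbol\psi_{\mathbf Q}\rangle_{L^2}^2\le k^2\chi\,\|\mathbf h\|_{L^2}^2. \tag{11}$$
For $\mathbf q$ uniform on the unit sphere of $\mathbb R^B$, let $\boldsymbol\varphi_{\mathbf q}=\mathbf q\sin(\omega\,\mathbf q\cdot\mathbf z)$. By Cauchy–Schwarz, the left side of (11) is at most $k^2\,\mathbb E_{\mathbf q}\langle\mathbf h,\boldsymbol\varphi_{\mathbf q}\rangle^2$.

The squared norm of the map $\mathbf h\mapsto(\langle\mathbf h,\boldsymbol\varphi_{\mathbf q}\rangle)_{\mathbf q}$ equals the norm of the integral operator with kernel
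$$\langle\boldsymbol\varphi_{\mathbf q},\boldsymbol\varphi_{\mathbf q'}\rangle=\tfrac12(\mathbf q\cdot\mathbf q')\big(e^{-\omega^2\|\mathbf q-\mathbf q'\|^2/2}-e^{-\omega^2\|\mathbf q+\mathbf q'\|^2/2}\big).$$
By the Schur test, this norm is at most $\mathbb E_{\mathbf q'}e^{-\omega^2\|\mathbf q-\mathbf q'\|^2/2}$.

The cap $\{\mathbf q':\|\mathbf q-\mathbf q'\|\le s\}$ lies on the boundary of the intersection of the unit ball with a ball of radius $s$. Surface area is monotone on convex bodies, so the cap has normalized measure at most $s^{k-1}$. Hence
$$\mathbb E_{\mathbf q'}e^{-\omega^2\|\mathbf q-\mathbf q'\|^2/2}\le\int_0^\infty\Big(\frac{\sqrt{2u}}\omega\Big)^{k-1}e^{-u}\,du=\Big(\frac{\sqrt2}\omega\Big)^{k-1}\Gamma\Big(\frac{k+1}2\Big)\le\chi.$$
The last step uses $\Gamma(\frac{k+1}2)^2\le(k-1)!\le(k/2)^{k-1}$. This proves (11).

**Step 3: Comparison with a signal-free run.** Let $P_{\mathbf Q}$ be the law of the learner's randomness, queries, answers and output on the target (10). Let $P_\circ$ be the corresponding law when the learner is still told $\mathbf\Sigma$, but the gradients are computed for $\mathbf y^\circ$.

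At a given $\Theta$, the two gradients differ in coordinate $p$ by $a\sqrt\lambda\,\langle\partial_pf_\Theta,\boldsymbol\psi_{\mathbf Q}\rangle$, up to sign. The two noise variances are equal. Queries with $J=0$ return zero in both runs and can be ignored. The chain rule for relative entropy and (11) give
$$\mathbb E_{\mathbf Q}\,\mathrm{KL}(P_\circ\|P_{\mathbf Q})=\sum_{t=1}^T\mathbb E_\circ\frac{a^2\lambda\sum_p\mathbb E_{\mathbf Q}\langle\partial_pf_{\Theta_t},\boldsymbol\psi_{\mathbf Q}\rangle^2}{2\tau^2J(\Theta_t)^2}\le\frac{Tk^2\chi}{\tau^2}.$$
By the Pinsker and Jensen inequalities, the expected total variation distance is at most $k\sqrt{T\chi}/\tau$.

**Step 4: The signal-free run fails.** Under $P_\circ$, the output $f$ is independent of $\mathbf Q$. Let $\mathbf h=(f-\mathbf y^\circ)_B$. We may assume $\mathbf h\in L^2$, since otherwise the error is infinite. Let $\hat{\mathbf h}$ be its normalization, or zero if $\mathbf h=\mathbf 0$. By (9), the error on $B$ against the target (10) satisfies
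$$\|\mathbf h-a\sqrt\lambda\,\boldsymbol\psi_{\mathbf Q}\|_{L^2}^2\ge a^2\lambda\big(\|\boldsymbol\psi_{\mathbf Q}\|_{L^2}^2-\langle\hat{\mathbf h},\boldsymbol\psi_{\mathbf Q}\rangle^2\big)\ge(1-4\omega^{-2})k\lambda-2\lambda\langle\hat{\mathbf h},\boldsymbol\psi_{\mathbf Q}\rangle^2.$$
The event in (4) therefore forces $\langle\hat{\mathbf h},\boldsymbol\psi_{\mathbf Q}\rangle^2\ge\varepsilon k/2$. By (11) and Markov's inequality, this has probability at most $2k\chi/\varepsilon$. Adding the total variation bound proves (4).

Finally, take $\varepsilon=1/4$. Since $2\le k\le\omega$, we have $\chi\le\omega^{-k/4}$, so $8k\chi\le1/4$ for $\omega\ge C$. Success with probability $1/2$ then requires
$$T/\tau^2\ge\frac1{16k^2\chi}\ge\omega^{k/8}.\qquad\square$$

### A.5 Proof of Theorem 4.2

In each eigenspace of $\mathbf\Sigma$, draw $N$ independent uniform unit vectors $\mathbf q$. For each of them, run the scalar learner on $K$ fresh samples of $(\mathbf x,\mathbf q\cdot\mathbf y+\xi/K)$. Collect all resulting predictors in a feature vector $\mathbf h(\mathbf x)$. On fresh data, choose $\hat{\mathbf W}$ to minimize the empirical MSE of $\mathbf W\mathbf h$ plus $\|\mathbf W\|_F^2/(2nK)$.

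When $\mathbf y$ is replaced by $\mathbf Q\mathbf y$, couple $\mathbf q$ with $\mathbf Q\mathbf q$. This leaves $\mathbf h$ unchanged and replaces $\hat{\mathbf W}$ by $\mathbf Q\hat{\mathbf W}$. The learner is therefore output-equivariant.

Put $\delta=K^{-3}$. A unit sphere in dimension at most $k$ is covered by $(3/\delta)^k$ caps of radius $\delta$. A draw from the eigenspace containing $\mathbf e_i$ thus satisfies $\|\mathbf q-\mathbf e_i\|\le\delta$ with probability at least $(\delta/3)^k$.

For such a draw, the relative entropy between the $K$ samples for $\mathbf q$ and those for $\mathbf e_i$ is at most $K^3\delta^2\,\mathbb E\|\mathbf y\|^2/2\le1/8$. Their total variation distance is at most $1/4$. That run therefore has error at most $\epsilon_i$ on $y_i$ with probability at least $1/4$.

With $N=K^{O(k)}$, every $i$ has a successful run except with probability $1/(2K)$. The matrix selecting these features has squared norm $n$ and MSE at most $\sum_i\epsilon_i$.

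By Chebyshev's inequality, $K^{O(k)}$ samples estimate the second-moment matrix of $(\mathbf h,\mathbf y)$ within $K^{-C}$ in operator norm, except with probability $1/(2K)$. Comparison with $\mathbf W=\mathbf 0$ gives $\|\hat{\mathbf W}\|_F^2\le4K^3$. For large $C$, the empirical and population MSE then differ by at most $1/(4K)$, both at $\hat{\mathbf W}$ and at the selecting matrix. The penalty of the selecting matrix is $1/(2K)$. Optimality of $\hat{\mathbf W}$ gives the result. □

### A.6 Proof of Theorem 4.4

Write $\mathbf t=\mathbf s+\kappa\mathbf y$.

**Part (i).** Completing the square shows that $s\sim\mu_n$ can be written as $s=\Delta j+\nu e$, where
$$\Delta=\frac1{n(1+n^{-6})},\qquad\nu=\frac{n^{-3}}{\sqrt{1+n^{-6}}}.$$
Here $e\sim\mathcal N(0,1)$, and $j$ is an independent integer with probabilities proportional to $\exp(-j^2/(2n^2(1+n^{-6})))$. Comparing sums with integrals gives $\mathbb Es^4=O(1)$ and $\mathbb P(|j|\ge n^2)=e^{-\Omega(n^2)}$. This representation also lets us sample $\mu_n$ in polynomial time, up to negligible error.

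Let $F$ be the triangle wave of period $\Delta$ that equals $t/\kappa$ on $[-\Delta/4,\Delta/4]$ and has slope $-1/\kappa$ on $[\Delta/4,3\Delta/4]$. Set it to zero outside $[-\Delta n^2,\Delta n^2]$. Then $F$ is $n^3$-simple and $|F|\le n$.

Fix $i\le n-r$. Except with probability $e^{-\Omega(n^2)}$, we have $|j|<n^2$ and $|\kappa y_i+\nu e|\le\Delta/4$. On this event, $F(t_i)-y_i=\nu e/\kappa$. Hence
$$\mathbb E(F(t_i)-y_i)^2\le2n^{-2}. \tag{12}$$

Take $F_i=F$ for $i\le n-r$ and $F_i=0$ otherwise. Since $\mathbb E[t_iy_i]=n^{-2}$, Corollary 3.4(i) applies with $R=n^3$. It gives $\sqrt{\mathrm{MSE}}\le\sqrt{r+2/n}+n^{-3}$, and so $\mathrm{MSE}\le\sqrt n+1$.

**Part (ii), Step 1: A test statistic.** Let $f$ be the learner's output. Put $S=n^{c+3}$ and $\bar f=f\,\mathbf 1\{\|f\|\le S\}$. The learner that outputs $\bar f$ is also efficient and output-equivariant. Define
$$\boldsymbol\xi=\mathbf y-\kappa\mathbf s,\qquad m_i=\mathbb E[\bar f_i(\mathbf x)\,\xi_i],$$
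where the expectation is over a fresh example. Thus $m_i$ is a function of $\mathbf U$ and the training run.

Whenever $s_i$ is standard Gaussian, $\xi_i$ and $t_i$ are jointly Gaussian and uncorrelated. Then $\xi_i$ is independent of $\mathbf x$. In particular, $m_i=0$ for $i>n-r$. We show that $\sum_i\mathbb Em_i^2$ is negligible.

**Step 2: The reduction.** Fix a polynomially bounded $L=L(n)$. Given challenge samples in $\mathbb R^{r+1}$, a distinguisher proceeds as follows.

1. Choose $i\le n-r$ uniformly, let $B=\{i\}\cup\{n-r+1,\dots,n\}$, and draw a Haar matrix $\mathbf U$.
2. Use each challenge sample as $\mathbf s_B$. Draw the other coordinates of $\mathbf s$ from $\mu_n$, draw $\mathbf y$, and form $\mathbf x$ by (5).
3. Train the learner on $M$ such examples. On two further examples, compute the values $Z$ and $Z'$ of $\bar f(\mathbf x)_B\cdot\boldsymbol\xi_B$.
4. Accept with probability $\frac12(1+\operatorname{clip}(ZZ'/L))$, where clip is the projection onto $[-1,1]$.

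Suppose the challenge is Gaussian. On a fresh example, $\boldsymbol\xi_B$ is symmetric and independent of $\mathbf x$, of the other examples and of the training run. The acceptance probability is therefore $1/2$.

Suppose instead that the challenge has hidden direction $\mathbf v$. Let $\mathbf Q$ be an orthogonal transformation of the coordinates in $B$ with $\mathbf Q\mathbf e_i=\mathbf v$. Then $(\mathbf s^\circ,\mathbf y^\circ)=(\mathbf Q^T\mathbf s,\mathbf Q^T\mathbf y)$ has the law specified in (5), and
$$\mathbf x=\mathbf U\mathbf Q(\mathbf s^\circ+\kappa\mathbf y^\circ),\qquad\mathbf y=\mathbf Q\mathbf y^\circ,\qquad\boldsymbol\xi=\mathbf Q\boldsymbol\xi^\circ.$$
The matrix $\mathbf U\mathbf Q$ is Haar distributed. By equivariance we may write $\bar f=\mathbf Q\bar f^\circ$, where $\bar f^\circ$ is trained on an instance of (5).

It follows that $Z=\bar f^\circ(\mathbf x)_B\cdot\boldsymbol\xi^\circ_B$. Given $i$, the rotations and the training run, $Z$ and $Z'$ are independent with mean $\sum_{j\in B}m_j=m_i$. Hence
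$$\mathbb E[ZZ']=\frac1{n-r}\sum_i\mathbb Em_i^2,\qquad\mathbb E(ZZ')^2=O(S^4n^2).$$
Clipping $ZZ'$ at level $L$ changes its mean by at most $\mathbb E(ZZ')^2/L$. If $\mathrm{adv}$ is the distinguisher's advantage, we obtain
$$\frac1{n-r}\sum_i\mathbb Em_i^2\le2L\cdot\mathrm{adv}+O(S^4n^2/L).$$
Under Assumption 4.3, the advantage is negligible for every polynomial $L$. The left side is therefore negligible. By Markov's inequality, $\max_i|m_i|\le n^{-2}$ except with negligible probability.

**Step 3: From correlation to MSE.** Work on this event. We may suppose $\sum_iw_i\mathrm{MSE}_i\le n$, since otherwise the claim holds. Then $\mathrm{MSE}(f)\le n^{c+1}$, so $\mathbb E\|f\|^2\le4n^{c+1}$ and $\mathbb P(\|f\|>S)\le4n^{-5}$. By Cauchy–Schwarz,
$$\mathrm{MSE}_i(f)\ge\mathrm{MSE}_i(\bar f)-\mathbb E[y_i^2\mathbf 1\{\|f\|>S\}]\ge\mathrm{MSE}_i(\bar f)-O(n^{-2}).$$
Since $y_i=(\xi_i+\kappa t_i)/(1+\kappa^2)$,
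$$\mathrm{MSE}_i(\bar f)\ge1+\mathbb E\bar f_i^2-2|m_i|-2\kappa\,\mathbb E|\bar f_it_i|\ge1-2|m_i|-\kappa^2\mathbb Et_i^2\ge1-O(n^{-2}).$$
Thus $\mathrm{MSE}_i(f)\ge1-1/n$ for every $i$ when $n$ is large. Summing with the weights completes the proof. □

### A.7 Proofs of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* Part (i) is Theorem 4.1(ii) with $k=1$.

The preprocessed targets are those of (3) with every $\lambda_i=1$. Since the raw variances lie in $[1/2,1]$, an original-scale MSE of at most $\operatorname{Tr}\mathbf\Sigma/4$ implies a transformed MSE of at most $n/2$. Theorem 4.1(iii) with $k=n$ gives part (ii). □

*Proof of Theorem 5.2.* Let $F$ be the triangle wave of Appendix A.6, and take $R=n^3$.

**Part (i).** Apply Corollary 3.4(ii) with $k=1$, taking $F_i=\sqrt{\lambda_i}F$ for $i\le n-r$ and $F_i=0$ otherwise. The bound follows from (12) as before.

**Part (ii).** Apply Theorem 3.3 with $f^*=F(\mathbf u_1\cdot\mathbf x)\,\mathbf e_1$, $\rho=1/R$ and $\delta=R^{-10}$, expanding $F$ as in Appendix A.3. Here
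$$\mathbf G\mathbf g/\rho=n\,g_1\mathbf u_1+n^{-39}\sum_{i\ge2}g_i\mathbf u_i.$$
For $|p|\le1$, the first term is within $\delta/2$ of $p\,\mathbf u_1$ with probability at least $n^{-O(1)}$. Independently, the second term has norm at most $\delta/2$ with probability at least $1/2$. So (2) holds with $K=n^{O(1)}$. By (12), $\mathrm{MSE}(f^*)\le3n^{-2}$, and the trained network has MSE at most $1/n$.

**Part (iii).** Population preprocessing returns the target $\mathbf y$ of (5). The original-scale error is $\sum_i\lambda_i\mathrm{MSE}_i$, so Theorem 4.4(ii) applies with $w_i=\lambda_i$.

For sample whitening, let $\mathcal A$ be the learner. Let $\mathcal P$ be the full procedure that centers, whitens, runs $\mathcal A$ with covariance $\mathbf I$, and inverts the transformation. Let $\bar{\mathbf y}$ and $\hat{\mathbf\Sigma}$ be the sample mean and covariance of $\mathbf y$. The latter is almost surely invertible.

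Replace the targets by $\mathbf S\mathbf y$ for an invertible matrix $\mathbf S$. This multiplies the whitened targets by
$$\mathbf O=(\mathbf S\hat{\mathbf\Sigma}\mathbf S^T)^{-1/2}\,\mathbf S\hat{\mathbf\Sigma}^{1/2},\qquad\mathbf O\mathbf O^T=\mathbf I.$$
By equivariance, the output $f$ of $\mathcal A$ is replaced in law by $\mathbf Of$. The output of $\mathcal P$ becomes
$$(\mathbf S\hat{\mathbf\Sigma}\mathbf S^T)^{1/2}\mathbf Of+\mathbf S\bar{\mathbf y}=\mathbf S\big(\hat{\mathbf\Sigma}^{1/2}f+\bar{\mathbf y}\big).$$
Thus $\mathcal P$ commutes in law with every invertible $\mathbf S$, and in particular it is output-equivariant. Taking $\mathbf S=\mathbf\Sigma^{1/2}$, its error on the raw targets has the law of $\sum_i\lambda_i\mathrm{MSE}_i$ for $\mathcal P$ trained on (5). Theorem 4.4(ii) completes the proof. □
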